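\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\cor}{\operatorname{cor}}
\newcommand{\var}{\operatorname{var}}

\title{Conditional covariance determines dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that the distribution of a random vector is determined by its one-dimensional marginals and by the covariances of its coordinates conditioned on products of bounded intervals. No assumption is made on densities, atoms, supports or moments. The known equivalence between conditional uncorrelation and independence is the case in which all these covariances vanish. We also show that Pearson's coefficient alone can determine the marginals: a smooth positive bivariate density is determined, among such densities, by its correlations on small rectangles if and only if it does not factorize on any strip. As consequences, we obtain a multivariate version of the conditional variance characterization of Jaworski and Pitera, a criterion for weak convergence, and second-order characterizations of stationarity and exchangeability.
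\end{abstract}

\section{Introduction}\label{S1}

The marginals and the covariance of a pair $(X,Y)$ do not determine its distribution. Much more information is carried by the conditional covariances
\begin{equation}\label{cc}
E[XY|U]-E[X|U]\cdot E[Y|U],\qquad U=\{X\in[a,b],\ Y\in[c,d]\},
\end{equation}
which exist however heavy the tails are. Jaworski, Jelito and Pitera \cite{JJP} proved, for vectors with a continuous copula density and full support, that \eqref{cc} vanishes identically only if $X$ and $Y$ are independent. Tar{\l}owski \cite{T} removed all the assumptions from this result. These theorems show that \eqref{cc} separates one dependence structure, independence, from all the others. They do not say whether it separates any two dependence structures. This is what one needs in order to use conditional covariance to describe dependence, to compare samples or to check a model.

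In dimension one such questions have been answered. A distribution is determined by its doubly truncated means, \cite{NRZ}, and, up to a translation, by its quantile conditional variances, \cite{JP}. Multivariate characterizations are harder, as is pointed out in \cite{T}. The closest results known to us concern smooth positive densities $f$. Holland and Wang \cite{HW} introduced the local dependence function $\partial_x\partial_y\log f$, Jones \cite{Jones} obtained it as a rescaled limit of localized correlations, and Wang \cite{Wang} showed that it determines $f$ when the marginals are given. This approach relies on infinitesimal rectangles, and so it cannot cover general distributions: there are dependent variables which are uncorrelated on all small rectangles, see Section 5 of \cite{T}.

Our main results, Theorems \ref{T1} and \ref{T2}, state that \emph{every probability distribution on $\R^n$ is determined by its one-dimensional marginals and its conditional covariances}. The characterizations of independence by bounded intervals from \cite{JJP} and \cite{T} follow by comparing a distribution with the product of its marginals. The proof in \cite{T} rewrites the vanishing of \eqref{cc} as the equality of two truncated means, which is not possible for a nonzero covariance. We use instead a linear equation satisfied by the difference of two distributions with equal conditional covariances. A dyadic estimate shows that this difference has bounded support. We then show that along one side of the smallest rectangle containing the support the equation is a nondegenerate Volterra equation. Hence the difference vanishes near that side, which is impossible unless it is zero.

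We also ask whether the marginals are needed. They are for independent variables, and Theorem \ref{T3} shows that for regular densities this is essentially the only such case. In particular, if $X$ and $Y$ are dependent and have a positive real-analytic density on an open rectangle, then no other smooth positive density has the same correlations on small rectangles. The leading term of these correlations is the local dependence function, which is unaffected by reweighting the marginals. We show that the higher order terms detect every reweighting.

Section \ref{S2} fixes the notation, and Section \ref{S3} contains the lemmas. Theorems \ref{T1}, \ref{T2} and \ref{T3} are proved in Section \ref{S4}. In Section \ref{S5} we derive consequences, study conditioning on quadrants, and give examples which show the role of the assumptions.

\section{Preliminaries}\label{S2}

All measures are finite Borel measures, and they are nonnegative unless called signed. The total variation of a signed measure $\sigma$ is denoted by $|\sigma|$. An interval may be open, closed or half-open, and it may be a single point. A \emph{box} is a product of bounded intervals. If $\mu$ is a measure on $\R^n$ and $\mu(U)>0$, then $E^\mu_U$, $\cov^\mu_U$ and $\cor^\mu_U$ denote the expectation, covariance and correlation under $\mu(\,\cdot\cap U)/\mu(U)$. In the plane the coordinates are $x$ and $y$, and we abbreviate $\cov^\mu_U(x,y)$ to $\cov^\mu_U$.

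We will say that measures $\mu$ and $\nu$ on $\R^n$ are \emph{matched} if they have the same one-dimensional marginals and
\begin{equation}\label{match}
\cov^\mu_U(x_i,x_j)=\cov^\nu_U(x_i,x_j),\qquad i\neq j,
\end{equation}
for every $U=[a_1,b_1]\times\dots\times[a_n,b_n]$ with $a_l<b_l$, $\mu(U)>0$ and $\nu(U)>0$. Nothing is required of the boxes charged by only one of the two measures.

\begin{observation}\label{O}
If $\mu$ and $\nu$ are matched, then \eqref{match} holds for every box charged by both. They remain matched when one of the following operations is applied to both: multiplication by a positive constant, an invertible affine change of one coordinate, a permutation of the coordinates, integrating out a coordinate, or restriction to a box outside of which they coincide.
\end{observation}

\begin{proof}
The indicator of a bounded interval is a pointwise limit of indicators of nondegenerate closed intervals contained in a fixed compact set. The first claim follows by dominated convergence. To integrate out a coordinate, let the corresponding side of $U$ increase to $\R$. The other claims are immediate.
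\end{proof}

A function on $\R^2$ will be called \emph{bilinear} if it is a linear combination of $1,x,y,xy$. We will use Gronwall's inequality in the following form: if $F$ is bounded and measurable on $[0,L]$ and $|F(t)|\le a+b\int_0^t|F|$ there, with $a,b\geq0$, then $|F(t)|\le ae^{bt}$.

\section{Auxiliary results}\label{S3}

In this section $\mu$ and $\nu$ are measures on $\R^2$ and $\Delta=\nu-\mu$. The first lemma turns the equality of two covariances into a linear equation for $\Delta$.

\begin{lemma}\label{Llin}
Let $R$ be a set charged by $\mu$ and $\nu$, on which $x$ and $y$ are square-integrable for both measures. Assume that $\cov^\mu_R=\cov^\nu_R=C$, and put $p=E^\mu_R[x]$, $q=E^\nu_R[y]$. Then
\begin{equation}\label{lin}
\int_R\big[(x-p)(y-q)-C\big]\,d\Delta=0.
\end{equation}
\end{lemma}

\begin{proof}
On $R$, the factor $x-p$ is centred under $\mu$ and the factor $y-q$ is centred under $\nu$. Hence $(x-p)(y-q)$ has conditional expectation $C$ under both measures.
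\end{proof}

\begin{lemma}\label{Lreg}
Let $\mu$ and $\nu$ have the same marginals and finite second moments. Assume that $\cov^\mu_{I\times\R}=\cov^\nu_{I\times\R}$ whenever $I$ is one of the sets $\R$, $(-\infty,t]$, $(t,\infty)$ and $\mu(I\times\R)>0$. Then $\int_{I\times\R}\psi\,d\Delta=0$ for every Borel set $I$ and every bilinear $\psi$.
\end{lemma}

\begin{proof}
It is enough to show that the signed measure $A(I)=\int_{I\times\R}y\,d\Delta$ is zero. The second marginals agree, so $A(\R)=0$. The first marginals agree, so for $R=I\times\R$, with $I$ as in the assumption, \eqref{lin} reads
\[
\int_I x\,A(dx)=p_I\,A(I),\qquad p_I=E^\mu_{I\times\R}[x].
\]
In particular $\int_\R x\,A(dx)=0$. Let $I=(-\infty,t]$ and $I'=(t,\infty)$. If one of these sets is null for the first marginal, then $A(I)=-A(I')=0$. Otherwise, adding the equations for $I$ and $I'$ gives $(p_I-p_{I'})A(I)=0$. As $p_I\le t<p_{I'}$, again $A(I)=0$.
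\end{proof}

For matched measures with bounded support, Lemma \ref{Lreg} applies in both variables. Thus, for all Borel sets $I,J$,
\begin{equation}\label{strip}
\int_{I\times\R}\psi\,d\Delta=\int_{\R\times J}\psi\,d\Delta=0\qquad\text{for every bilinear }\psi.
\end{equation}
The next lemma deals with atoms of the marginals.

\begin{lemma}\label{Ledge}
If $\mu$ and $\nu$ are matched and concentrated on a closed box $\Pi$, then $|\Delta|(\partial\Pi)=0$.
\end{lemma}

\begin{proof}
By Observation \ref{O} it suffices to treat the bottom side, and we may assume that it lies on the line $y=0$. Put $\sigma(I)=\Delta(I\times\{0\})$ and
\[
m_1(I)=\mu(I\times(0,\infty)),\qquad m_2(I)=\nu(I\times(0,\infty)),\qquad
m_3(I)=\int_{I\times\R}y\,d\mu=\int_{I\times\R}y\,d\nu .
\]
The last equality follows from \eqref{strip}, and it shows that $m_1,m_2,m_3$ have the same null sets. By \eqref{strip} we also have $\sigma=m_1-m_2$ and
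\begin{equation}\label{sig}
\sigma(\R)=\int_\R x\,\sigma(dx)=0 .
\end{equation}

Suppose that $\sigma\ne0$, and let $[\alpha,\beta]$ be the smallest closed interval carrying $|\sigma|$. By \eqref{sig}, $\alpha<\beta$. For $\alpha\le t<\beta$ the interval $I_t=(t,\beta]$ is charged by $|\sigma|$, and hence by each $m_i$. Let $b_i(I)$ denote the barycentre of $m_i$ on $I$. After a reflection of the $x$-axis, if necessary,
\begin{equation}\label{mid}
b_1([\alpha,\beta])+b_2([\alpha,\beta])\ge\alpha+\beta .
\end{equation}

Apply Lemma \ref{Llin} to $R=(I_t\times(0,\infty))\cap\Pi$. Here $p=b_1(I_t)$ and $q>0$, and computing the covariance under $\nu$ gives $C=q\,(b_3(I_t)-b_2(I_t))$. Since $\int_R(x-p)y\,d\Delta=0$ by \eqref{strip}, equation \eqref{lin} divided by $q$ becomes
\[
\int_{I_t}(x-z_t)\,\sigma(dx)=0,\qquad z_t=b_1(I_t)+b_2(I_t)-b_3(I_t).
\]
By \eqref{sig}, the same integral over $[\alpha,t]$ vanishes too. For $F(t)=\sigma([\alpha,t])$ this means that
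\begin{equation}\label{volt1}
(t-z_t)F(t)=\int_\alpha^tF(x)\,dx .
\end{equation}

We claim that $z_\alpha>\alpha$. Removing the point $\alpha$ from $[\alpha,\beta]$ does not decrease a barycentre, so \eqref{mid} gives $z_\alpha\ge\alpha+\beta-b_3(I_\alpha)$. This proves the claim if $b_3(I_\alpha)<\beta$. If $b_3(I_\alpha)=\beta$, then on $I_\alpha$ all three measures are concentrated at $\beta$, and $z_\alpha=\beta>\alpha$.

Since $z_t\to z_\alpha$ as $t\downarrow\alpha$, the coefficient $t-z_t$ is bounded away from zero on some interval $[\alpha,\alpha+\eps]$. By \eqref{volt1} and Gronwall's inequality, $F=0$ on this interval. This contradicts the choice of $\alpha$.
\end{proof}

We now turn to the tails, where Lemma \ref{Lreg} is not available because moments may not exist. For $k\ge1$ let $W_k=[-2^k,2^k]$. For a signed measure $\sigma$ on $\R$ let $\tau_k(\sigma)$ be the supremum of $|\sigma(J)|$ over all intervals $J$ disjoint from $W_k$.

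\begin{lemma}\label{Ldy}
For every signed measure $\sigma$ on $\R$ and every $m\ge1$,
\[
\tau_m(\sigma)\le4\sum_{k>m}2^{-k}\sup\Big\{\Big|\int_Jx\,\sigma(dx)\Big|\colon J\text{ is an interval},\ W_m\subset J\subset W_k\Big\}.
\]
\end{lemma}

\begin{proof}
Denote the supremum by $s_k$. An interval $J\subset(2^{k-1},2^k]$, $k>m$, is the difference of two nested intervals admitted in $s_k$, so $|\int_Jx\,d\sigma|\le2s_k$. By Fubini's theorem,
\[
\sigma(J)=\int_0^{2^{1-k}}\int_{J\cap(0,1/u)}x\,\sigma(dx)\,du ,
\]
and hence $|\sigma(J)|\le4\cdot2^{-k}s_k$. It remains to split an interval contained in $(2^m,\infty)$ into its dyadic pieces. The negative half-line is symmetric.
\end{proof}

\begin{lemma}\label{Ltail}
If $\mu$ and $\nu$ are matched probability measures on $\R^2$, then $\Delta$ has bounded support.
\end{lemma}

\begin{proof}
By symmetry it suffices to show that $\Delta$ vanishes outside $W_k\times\R$ for some $k$. If the second marginal is a point mass, then $\mu=\nu$. Otherwise, after an affine change of $y$, its support contains $\pm\frac32$. Choose $k_0\geq1$ and $\eta>0$ such that both measures give mass at least $\eta$ to each of the sets $W_{k_0}\times[-2,-1]$ and $W_{k_0}\times[1,2]$. A bounded interval will be called \emph{large} if it contains $[-2,-1]$ or $[1,2]$. Put
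\[
e_k=\int|x|1_{W_k}(x)\,d\mu,\qquad e'_k=\int|y|1_{W_k}(y)\,d\mu .
\]
These numbers are the same for $\nu$. For every $z\in\R$,
\begin{equation}\label{sum}
\sum_{k\ge1}2^{-k}|z|1_{W_k}(z)\le2,\qquad\text{and so}\qquad
\sum_{k\ge1}2^{-k}e_k\le2,\quad\sum_{k\ge1}2^{-k}e'_k\le2 .
\end{equation}
For a signed measure $\sigma$ on $\R$ define, with suprema taken over intervals,
\[
\|\sigma\|_0=\sup_J|\sigma(J)|,\qquad
\|\sigma\|=\|\sigma\|_0+\sum_{k\ge1}2^{-k}\sup_{J\subset W_k}\Big|\int_Jy\,\sigma(dy)\Big| .
\]
Then $\|\sigma\|=\sup_{\varphi\in\Phi}|\int\varphi\,d\sigma|$, where $\Phi$ consists of the functions $\pm1_{J_0}+\sum_{k\ge1}\pm2^{-k}y1_{J_k}$ with intervals $J_0\subset\R$ and $J_k\subset W_k$. By \eqref{sum}, these functions are bounded by $3$. Finally, for an interval $I$, bounded in the case of $A_I$, define the signed measures
\[
A_I(J)=\int_{I\times J}x\,d\Delta,\qquad B_I(J)=\Delta(I\times J).
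\]
As the marginals agree, $A_I(\R)=0$ and $B_\R=0$. We will first prove that there is a constant $K$ such that
\begin{equation}\label{key}
\|A_I\|\le Ke_l\|B_I\|\qquad\text{whenever }W_{k_0}\subset I\subset W_l .
\end{equation}
Fix such $I$ and $l$, and write $A=A_I$, $B=B_I$. The constants implicit in $O(\cdot)$ below depend only on $\mu$ and $\nu$.

\textbf{1.} For a large interval $J$, Lemma \ref{Llin} applied to $I\times J$ gives
\[
r(J):=\int_J(y-q_J)\,A(dy)=p_J\int_J(y-q_J)\,B(dy)+C_JB(J).
\]
If $J\subset W_k$, then
\[
|p_J|\le\frac{e_l}{\eta},\qquad|q_J|\le\frac{e'_k}{\eta},\qquad
|C_J|\le\frac1\eta\int_{W_l\times W_k}|xy|\,d\mu+\frac{e_le'_k}{\eta^2}.
\]
Let $r_k$ be the supremum of $|r(J)|$ over large $J\subset W_k$. By \eqref{sum}, $\sum_k2^{-k}\int_{W_l\times W_k}|xy|\,d\mu\le2e_l$. Therefore
\[
\rho:=\sum_{k\ge1}2^{-k}r_k=O(e_l\|B\|).
\]
Thus \eqref{key} will follow once we show that $\|A\|=O(\rho)$.

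\textbf{2.} Fix $m\ge1$ with $\frac8\eta\sum_{k>m}2^{-k}e'_k\le\frac12$. If $W_m\subset J\subset W_k$, then $J$ is large, and $|A(J)|\le2\tau_m(A)$ because $A(\R)=0$. Hence
\[
\Big|\int_Jy\,A(dy)\Big|\le r_k+\frac{2e'_k}{\eta}\tau_m(A).
\]
Lemma \ref{Ldy} gives $\tau_m(A)\le4\rho+\frac12\tau_m(A)$, that is, $\tau_m(A)\le8\rho$.

\textbf{3.} Put $S=2^m$, $F(s)=A([-S,s])$ and $G(s)=\int_{-S}^sF$. For every $q$,
\[
\int_{[-S,s]}(y-q)\,A(dy)=(s-q)F(s)-G(s).
\]
By point 2, $F(S)=O(\rho)$. For every large $J\subset W_m$ we have $r(J)=O(\rho)$ and $|q_J|\le S$. Taking $J=W_m$ we get $G(S)=O(\rho)$. Next take $J=[-S,s]$ for $s\in[0,S]$, and $J=(s,S]$ for $s\in[-S,0]$. In both cases we obtain
\begin{equation}\label{core}
(s-q_J)F(s)-G(s)=O(\rho).
\end{equation}
In the first case $s-q_J\ge\eta$, because $\nu(I\times[-2,-1])\ge\eta$. In the second case, similarly, $s-q_J\le-\eta$. At $s=0$ both equations hold, so $F(0)$ and $G(0)$ are $O(\rho)$. Now \eqref{core} gives
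\[
|F(s)|\le O(\rho)+\frac1\eta\Big|\int_0^sF\Big|,\qquad s\in W_m,
\]
and Gronwall's inequality, used on both sides of $0$, yields $\sup_{W_m}|F|=O(\rho)$. Together with point 2 this shows that $\|A\|_0=O(\rho)$.

Every subinterval of $W_k$ is the difference of two initial segments of $W_k$. Every initial segment is either large or the difference of $W_k$ and a large interval. Therefore
\[
\sup_{J\subset W_k}\Big|\int_Jy\,A(dy)\Big|\le4\Big(r_k+\frac{e'_k}{\eta}\|A\|_0\Big).
\]
Summing with the weights $2^{-k}$ we get $\|A\|=O(\rho)$, and \eqref{key} is proved.

\textbf{4.} For $k\ge k_0$ let $\theta_k\le6$ be the supremum of $\|B_I\|$ over the intervals $I$ disjoint from $W_k$. If $W_k\subset I\subset W_l$, then $\|B_I\|\le2\theta_k$ because $B_\R=0$, and so $\|A_I\|\le2Ke_l\theta_k$. For $\varphi\in\Phi$ apply Lemma \ref{Ldy} to the signed measure $\sigma(I)=\int_{I\times\R}\varphi(y)\,d\Delta$, for which $\int_Ix\,d\sigma=\int\varphi\,dA_I$. Taking the supremum over $\varphi$, we get
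\[
\theta_k\le8K\theta_k\sum_{l>k}2^{-l}e_l .
\]
By \eqref{sum}, this forces $\theta_k=0$ for large $k$. Then $\Delta(I\times J)=0$ for all intervals $I,J$ with $I\cap W_k=\varnothing$, as required.
\end{proof}

\section{Main results}\label{S4}

We can now prove that conditional covariance separates any two bivariate distributions with the same marginals.

\begin{theorem}\label{T1}
Let $\mu$ and $\nu$ be arbitrary probability measures on $\R^2$ with the same marginals. The following conditions are equivalent:
\begin{enumerate}
\item[1)] $\mu=\nu$;
\item[2)] $\cov^\mu_R=\cov^\nu_R$ for every $R=[a,b]\times[c,d]$ with $a<b$, $c<d$, $\mu(R)>0$ and $\nu(R)>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Only 2)$\Rightarrow$1) needs a proof. Assume that $\mu$ and $\nu$ are matched and that $\Delta=\nu-\mu\ne0$.

\textbf{Step 1. Normalization.} By Lemma \ref{Ltail} there is a smallest closed box $\Pi$ carrying $|\Delta|$. The restrictions of $\mu$ and $\nu$ to $\Pi$ are matched, so $|\Delta|(\partial\Pi)=0$ by Lemma \ref{Ledge}. In particular $\Pi$ has nonempty interior. We restrict both measures to this interior, normalize them and translate. By Observation \ref{O} we may thus assume that $\mu$ and $\nu$ are matched probability measures concentrated on $(0,w)\times(0,h)$, and that $|\Delta|$ charges every neighbourhood of each of the four sides. Property \eqref{strip} holds.

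Let $(X,Y)$ have distribution $\mu$. As $|\Delta|\le\mu+\nu$ and the marginals agree,
\begin{equation}\label{ends}
\PP[Y<\delta]>0\quad\text{and}\quad\PP[Y>h-\delta]>0\qquad\text{for every }\delta>0 .
\end{equation}
After the reflection $x\mapsto w-x$, if necessary, we have $2E[X]\ge w$. We will show that $\Delta$ vanishes near the side $x=0$, which is a contradiction.

\textbf{Step 2. A Volterra equation.} For $0\le t<w$ and $0<s<h$ put
\[
Q=(0,t]\times(0,s],\qquad D(t,s)=\Delta(Q).
\]
Let $J$ be either $(0,s]$ or $(s,h)$, and let $R=(t,w)\times J$. By \eqref{strip}, for every bilinear $\psi$ the integral $\int_R\psi\,d\Delta$ equals $-\int_Q\psi\,d\Delta$ in the first case and $\int_Q\psi\,d\Delta$ in the second. If both measures charge $R$, then Lemma \ref{Llin} gives
\[
\int_Q\big[(x-p)(y-q)-C\big]\,d\Delta=0,
\]
where $p,q,C$ correspond to $R$. Write $x-p=(t-p)-(t-x)$ and $y-q=(s-q)-(s-y)$. By Fubini's theorem,
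\begin{equation}\label{volt2}
\kappa_J(t,s)D(t,s)=(s-q)\int_0^tD(x,s)\,dx+(t-p)\int_0^sD(t,y)\,dy-\int_0^t\!\!\int_0^sD(x,y)\,dy\,dx ,
\end{equation}
where $\kappa_J(t,s)=(t-p)(s-q)-C$.

\textbf{Step 3. For one of the two choices of $J$ the equation is nondegenerate.} First let $t=0$. By \eqref{strip}, the numbers $p,q,C$ may then all be computed from $\mu$. Put $Z=|Y-s|$ and
\[
\pi_J=\PP[Y\in J],\qquad p_J=E[X|Y\in J],\qquad g_J=E[Z|Y\in J].
\]
By \eqref{ends}, $\pi_J>0$ and $0<g_J\le h$. Since $Y-s$ has constant sign on $J$, we have $\kappa_J(0,s)=\pm k_J$, where
\[
k_J=2p_Jg_J-E[XZ|Y\in J]=(2p_J-w)g_J+E[(w-X)Z|Y\in J].
\]
Summing over the two choices of $J$, we get
\[
\sum_J\frac{\pi_Jk_J}{g_J}\ \ge\ 2E[X]-w+\frac1hE\big[(w-X)|Y-s|\big]\ \ge\ \frac1hE\big[(w-X)|Y-s|\big].
\]
The last expression is continuous in $s\in[0,h]$. It is positive, because $X<w$ and $Y$ is not constant. So it is at least $2c$ for some $c>0$, and for every $s\in(0,h)$ we can choose $J=J(s)$ with $\pi_Jk_J/g_J\ge c$. Since $k_J\le2wg_J$ and $\pi_J\le1$, this choice satisfies
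\[
\pi_J\ge\frac{c}{2w},\qquad k_J\ge c\,g_J .
\]
As $0<Y<h$, there is $\delta>0$ such that $\PP[Y\le2\delta]$ and $\PP[Y\ge h-2\delta]$ are both less than $c/(2w)$. If $J(s)=(0,s]$, then $s>2\delta$, and so $g_J\ge\delta\,\PP[Y<\delta]$. If $J(s)=(s,h)$, then $s<h-2\delta$, and so $g_J\ge\delta\,\PP[Y>h-\delta]$. By \eqref{ends}, there is $\kappa>0$ such that $|\kappa_{J(s)}(0,s)|\ge2\kappa$ for all $s$.

Passing from $0$ to $t$ changes the integrals of $1,x,y,xy$ over $R$, under either measure, by at most a constant times $\PP[X\le t]$. This bound does not depend on $s$ and tends to $0$ with $t$. Since $\pi_{J(s)}\ge c/(2w)$, there is $\eps\in(0,w)$ such that for all $t\in[0,\eps]$ and $s\in(0,h)$ both measures charge $(t,w)\times J(s)$ and
\[
|\kappa_{J(s)}(t,s)|\ge\kappa .
\]

\textbf{Step 4. Conclusion.} For $\lambda>0$ let $N_\lambda$ be the supremum of $e^{-\lambda(t+s)}|D(t,s)|$ over $[0,\eps]\times(0,h)$. It is finite, and \eqref{volt2} with $J=J(s)$ gives
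\[
\kappa N_\lambda\le\Big(\frac{h+w}{\lambda}+\frac1{\lambda^2}\Big)N_\lambda .
\]
Hence $N_\lambda=0$ for large $\lambda$. So $\Delta$ vanishes on $(0,\eps]\times(0,h)$, which contradicts Step 1.
\end{proof}

The passage to higher dimensions is a short induction.

\begin{theorem}\label{T2}
Let $\mu$ and $\nu$ be arbitrary probability measures on $\R^n$, $n\ge2$, with the same one-dimensional marginals. The following conditions are equivalent:
\begin{enumerate}
\item[1)] $\mu=\nu$;
\item[2)] $\cov^\mu_U(x_i,x_j)=\cov^\nu_U(x_i,x_j)$ for all $i\ne j$ and every $U=[a_1,b_1]\times\dots\times[a_n,b_n]$ with $a_l<b_l$, $\mu(U)>0$ and $\nu(U)>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
The case $n=2$ is Theorem \ref{T1}. Let $n\ge3$ and assume 2). By Observation \ref{O} and the induction hypothesis, each of the vectors $(x_1,x_3,\dots,x_n)$ and $(x_2,x_3,\dots,x_n)$ has the same distribution under $\mu$ and $\nu$. Hence for every box $V\subset\R^{n-2}$ the measures $\mu(\,\cdot\times V)$ and $\nu(\,\cdot\times V)$ on $\R^2$ have the same marginals. By 2) and Observation \ref{O} they are matched. Either both are zero or Theorem \ref{T1} applies after normalization, so they are equal. As $V$ is arbitrary, $\mu=\nu$.
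\end{proof}

\begin{remark}
Let $\nu$ be the product of the marginals of $\mu$. Then Theorem \ref{T2} says that random variables which are uncorrelated on every box are mutually independent. This is the main result of \cite{T} for bounded intervals, and it was not used in the proof.
\end{remark}

We now discard the marginals and replace covariance with Pearson's coefficient. Let $\Omega=\Omega_1\times\Omega_2$ be a product of open intervals, bounded or not, and let $\mathcal F$ be the class of positive $C^\infty$ probability densities on $\Omega$. We will say that $f,g\in\mathcal F$ have \emph{the same local correlations} if there is $\eps_0>0$ such that $\cor^f_R=\cor^g_R$ for all nondegenerate compact rectangles $R\subset\Omega$ with sides shorter than $\eps_0$. A \emph{strip} is a set $I\times\Omega_2$ or $\Omega_1\times J$, where $I\subset\Omega_1$ and $J\subset\Omega_2$ are nonempty open intervals.

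\begin{theorem}\label{T3}
For $f\in\mathcal F$ the following conditions are equivalent:
\begin{enumerate}
\item[1)] no other density in $\mathcal F$ has the same local correlations as $f$;
\item[2)] there is no strip on which $f$ has the form $f_1(x)f_2(y)$.
\end{enumerate}
In particular, if $f\in\mathcal F$ is real-analytic, then either the coordinates are independent or $f$, including its marginals, is determined in $\mathcal F$ by its local correlations.
\end{theorem}

\begin{proof}
Put $\gamma=\partial_x\partial_y\log f$. The density factorizes on a strip if and only if $\gamma$ vanishes there, so the last statement follows from the equivalence and the identity theorem.

Suppose that $f$ factorizes on $I\times\Omega_2$. Let $u$ be a nonconstant positive smooth function equal to $1$ outside a compact interval $I'\subset I$, and let $g$ be proportional to $u(x)f(x,y)$. A small rectangle either lies in $I\times\Omega_2$, where both correlations are zero, or misses $I'\times\Omega_2$, and then the conditional distributions agree. Horizontal strips are symmetric. This proves 1)$\Rightarrow$2).

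Now assume 2), and let $g\in\mathcal F$ have the same local correlations as $f$. A prime will denote $\partial_x$.

\textbf{Step 1. Thin rectangles.} For a compact interval $I\subset\Omega_1$, let $M(I,y)$ and $V(I,y)$ be the mean and the variance of the density proportional to $f(\cdot,y)$ on $I$. Let $(X,Y)$ have density $f$ conditioned on $I\times[y-\delta,y+\delta]$. Then $\cov(X,Y)=\cov(M(I,Y),Y)$, and $\var Y\sim\delta^2/3$ and $\var X\to V(I,y)$ as $\delta\to0$. Hence
\[
\frac{\sqrt3}{\delta}\cor(X,Y)\ \longrightarrow\ \Lambda_f(I,y):=\frac{\partial_yM(I,y)}{\sqrt{V(I,y)}} .
\]
Therefore
\begin{equation}\label{thin}
\Lambda_f(I,y)=\Lambda_g(I,y)\qquad\text{for all }y\in\Omega_2\text{ and all }I\text{ shorter than }\eps_0 .
\end{equation}

\textbf{Step 2. Expansion.} Let $I=[x-\eps,x+\eps]$ and $s=\partial_x\log f(x,y)$, so that $\partial_ys=\gamma$. Taylor's formula gives
\[
M=x+\frac s3\eps^2+\Big(\frac{s''}{30}+\frac{2ss'}{45}-\frac{s^3}{45}\Big)\eps^4+O(\eps^6),\qquad
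V=\frac{\eps^2}3+\frac{2s'-3s^2}{45}\eps^4+O(\eps^6).
\]
After rescaling $I$ to $[-1,1]$ one sees that $M$ is smooth in $(x,y,\eps)$ up to $\eps=0$, so its expansion may be differentiated in $y$. We obtain
\begin{equation}\label{exp}
\Lambda_f(I,y)=\frac{\eps}{\sqrt3}\Big(\gamma+\frac{\eps^2}{30}\big(3\gamma''+2s'\gamma+4s\gamma'-3s^2\gamma\big)+O(\eps^4)\Big).
\end{equation}
The leading term is the local dependence function, as in \cite{Jones}. By \eqref{thin} it is the same for $f$ and $g$. Hence $g(x,y)=u(x)v(y)f(x,y)$ with positive smooth $u$ and $v$. Put $\omega=u'/u$. In the expansion of $\Lambda_g$ the function $s$ is replaced by $s+\omega$, so comparing the second terms gives
\begin{equation}\label{second}
4\omega\gamma'+(2\omega'-6s\omega-3\omega^2)\gamma=0 .
\end{equation}
We will prove that $\omega(x)\gamma(x,y)=0$ everywhere. Suppose that this fails at a point, which after a translation is $(0,y_0)$, and normalize $u(0)=1$.

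\textbf{Step 3. The form of $f$.} Near $x=0$ put $b=2\omega'/\omega-3\omega$. Equation \eqref{second} says that $\partial_y(4s'-3s^2+bs)=0$, so $4s'-3s^2+bs=c(x)$ for a smooth function $c$. The substitution $\xi=f^{-3/4}$, $s=-\frac43\xi'/\xi$, turns this Riccati equation into
\[
16\xi''+4b\xi'+3c\xi=0 .
\]
This equation is linear, and its coefficients do not depend on $y$. Let $\xi_0,\xi_1$ be its solutions with $\xi_0(0)=\xi_1'(0)=1$ and $\xi_0'(0)=\xi_1(0)=0$. Near $x=0$ we have
\[
f(x,y)=f(0,y)\big(\xi_0(x)+\lambda(y)\xi_1(x)\big)^{-4/3},\qquad\lambda(y)=-\tfrac34s(0,y),
\]
and $\frac{d\lambda}{dy}(y_0)=-\frac34\gamma(0,y_0)\ne0$.

Fix $I=[0,\ell]$, with $\ell<\eps_0$ so small that this formula holds on $I$ and $\xi_0,\xi_1$ are positive on $(0,\ell]$. The set $L$ of those $\lambda$ for which $\xi_0+\lambda\xi_1>0$ on $I$ is an open interval containing $\lambda(y_0)$ and $[0,\infty)$. For $\phi\in\{1,u\}$ and $\lambda\in L$ consider the density on $I$ proportional to $\phi\,(\xi_0+\lambda\xi_1)^{-4/3}$. Let $H_\phi(\lambda)$ be the $\lambda$-derivative of its mean, divided by its standard deviation. The function $H_\phi$ is real-analytic on $L$. By \eqref{thin} and the chain rule, $H_1=H_u$ near $\lambda(y_0)$. Therefore $H_1=H_u$ on all of $L$.

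\textbf{Step 4. The limit $\lambda\to\infty$.} Put $\delta=1/\lambda>0$. The density above is proportional to $\phi\,(\xi_1+\delta\xi_0)^{-4/3}$, and the $\delta$-derivative of its mean is $-\frac43\cov(x,\chi)$, where $\chi=\xi_0/(\xi_1+\delta\xi_0)$. By Step 3, the ratio $\cov(x,\chi)^2/\var(x)$ is the same for $\phi=1$ and $\phi=u$. Put
\[
Z_j=\int_Ix^j\phi\,(\xi_1+\delta\xi_0)^{-4/3}dx,\qquad
T_j=\int_Ix^j\chi\,\phi\,(\xi_1+\delta\xi_0)^{-4/3}dx .
\]
On $I$ the function $\xi_1+\delta\xi_0$ is at least a positive constant times $x+\delta$. The substitution $x=\delta t$ and dominated convergence give, as $\delta\to0$,
\[
Z_0\sim3\delta^{-1/3},\qquad T_0\sim\tfrac34\delta^{-4/3},\qquad T_1=O(\delta^{-1/3}).
\]
By monotone convergence, for $j=1,2$,
\[
Z_j\to N_j(\phi):=\int_0^\ell x^j\phi\,\xi_1^{-4/3}dx\in(0,\infty).
\]
Consequently
\[
\cov(x,\chi)=\frac{T_1}{Z_0}-\frac{Z_1T_0}{Z_0^2}\sim-\frac{N_1(\phi)}{12}\delta^{-2/3},\qquad
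\var(x)=\frac{Z_2}{Z_0}-\frac{Z_1^2}{Z_0^2}\sim\frac{N_2(\phi)}{3}\delta^{1/3}.
\]
It follows that, for all small $\ell$,
\begin{equation}\label{NN}
\Big(\frac{N_1(u)}{N_1(1)}\Big)^2=\frac{N_2(u)}{N_2(1)} .
\end{equation}
Since $\xi_1(x)\sim x$ and $u(x)=1+\omega(0)x+O(x^2)$, as $\ell\to0$ we have
\[
\frac{N_j(u)}{N_j(1)}=1+\frac{3j-1}{3j+2}\,\omega(0)\ell+o(\ell).
\]
So \eqref{NN} gives $\frac45\omega(0)=\frac58\omega(0)$, which contradicts $\omega(0)\ne0$.

Thus $\omega\gamma=0$ on $\Omega$. By 2), the set of those $x$ for which $\gamma(x,\cdot)$ is not identically zero is dense in $\Omega_1$. Hence $\omega=0$ and $u$ is constant. By symmetry $v$ is constant, and so $g=f$.
\end{proof}

\section{Discussion and examples}\label{S5}

We begin with two consequences of Theorem \ref{T2}. For a random vector $X$ with continuous marginal distribution functions $F_i$, the \emph{quantile conditional covariance matrices} are the covariance matrices of $X$ given the events
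\[
\{a_i\le F_i(X_i)\le b_i,\ i=1,\dots,n\},\qquad0<a_i<b_i<1,
\]
regarded as a function of the levels $(a_i,b_i)_{i\le n}$. This is the conditioning used in \cite{JJP}. The following result extends the characterization of \cite{JP} to random vectors.

\begin{corollary}\label{C1}
In the class of random vectors with continuous marginal distribution functions, the quantile conditional covariance matrices determine the distribution up to a translation.
\end{corollary}

\begin{proof}
We first recover the marginals. This step is the result of \cite{JP}, and we include the short argument. Let $Q_i$ be the quantile function of $X_i$. Letting the other intervals of levels increase to $(0,1)$, we recover
\[
(b-a)^2\var\big(X_i\,|\,a\le F_i(X_i)\le b\big)=\iint_{a<u<v<b}\big(Q_i(v)-Q_i(u)\big)^2du\,dv .
\]
Mixed differences in $(a,b)$ give the integral over any compact rectangle in $\{0<u<v<1\}$. So the nonnegative number $Q_i(v)-Q_i(u)$ is determined for almost all $u<v$, and $Q_i$ is determined up to an additive constant.

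Thus two vectors with the same data have the same marginals after a translation. The event $\{s\le X_i\le t\}$ coincides almost surely with $\{F_i(s)\le F_i(X_i)\le F_i(t)\}$, and the levels $0$ and $1$ are reached by bounded convergence. Hence the two distributions are matched, and Theorem \ref{T2} applies.
\end{proof}

The next corollary shows that the distribution depends continuously on its conditional covariances. We assign covariance zero to boxes of measure zero.

\begin{corollary}\label{C2}
Let $\mu,\mu_1,\mu_2,\dots$ be probability measures on $\R^n$ with the same one-dimensional marginals. Then $\mu_k\to\mu$ weakly if and only if $\cov^{\mu_k}_U(x_i,x_j)\to\cov^\mu_U(x_i,x_j)$ for all $i\ne j$ and every closed box $U$ with $\mu(U)>0$.
\end{corollary}

\begin{proof}
The set of probability measures with the given marginals is weakly compact. On this set the map $\nu\mapsto\int\prod_i\varphi_i(x_i)\,d\nu$ is weakly continuous for all bounded Borel functions $\varphi_i$. Indeed, $\varphi_i$ can be approximated in $L^1$ of the $i$-th marginal by continuous functions with the same bound, and the resulting error is uniform in $\nu$. So the conditional covariances converge along any weakly convergent sequence, on every box charged by the limit. This proves necessity. Conversely, if the covariances converge to those of $\mu$, then every subsequential limit of $(\mu_k)$ is matched with $\mu$, and it equals $\mu$ by Theorem \ref{T2}.
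\end{proof}

\begin{example}[Stationarity and symmetry]
Let $(X_t)_{t\in\mathbb Z}$ be identically distributed, possibly without any moments. Apply Theorem \ref{T2} to the vectors $(X_{t+1},\dots,X_{t+n})$. We see that the process is strictly stationary if and only if, for every $n$, the conditional covariances of these vectors on boxes do not depend on $t$. In the same way, a stationary process is time-reversible if and only if these covariances are invariant under reversing the order of the coordinates. A vector with identical marginals is exchangeable if and only if they are invariant under all permutations.
\end{example}

In \cite{T} independence is also characterized by conditioning on the upper quadrants $\{X\ge t,\ Y\ge s\}$ alone. This has no counterpart for general dependence.

\begin{example}[Upper quadrants are not enough]\label{Eq}
Let $\mu$ and $\nu$ be the distributions on $\{0,1,9\}^2$ given by the tables
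\[
\mu=\frac1{240}\begin{pmatrix}0&72&0\\72&69&9\\0&9&9\end{pmatrix},\qquad
\nu=\frac1{240}\begin{pmatrix}64&0&8\\0&150&0\\8&0&10\end{pmatrix}.
\]
Then $\nu-\mu=\frac1{240}zz^{\top}$, where $z=(8,-9,1)^\top$ is orthogonal to $(1,1,1)^\top$ and to $(0,1,9)^\top$. So the marginals agree, and the covariances agree whenever one of the variables is unrestricted. If one of the variables is restricted to $\{9\}$, both covariances are zero. The only remaining upper quadrant is $\{1,9\}^2$, and there the covariances are
\[
64\cdot\frac{69\cdot9-9^2}{96^2}=\frac{15}4=64\cdot\frac{150\cdot10}{160^2}.
\]
Thus no upper quadrant separates $\mu$ from $\nu$, although on $\{0,1\}^2$ their covariances have opposite signs.
\end{example}

Conditioning on quadrants is common in finance, where it leads to exceedance correlations, \cite{AC}, \cite{LS}. If one marginal is continuous, then quadrants do suffice when all four orientations are used. By a \emph{quadrant at $(t,s)$} we mean the product of $(-\infty,t]$ or $(t,\infty)$ with $(-\infty,s]$ or $(s,\infty)$.

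\begin{theorem}\label{T4}
Let $\mu$ and $\nu$ be probability measures on $\R^2$ with the same marginals and finite second moments, and let the first marginal have no atoms. If $\cov^\mu_R=\cov^\nu_R$ for every quadrant $R$ charged by both measures, then $\mu=\nu$.
\end{theorem}

\begin{proof}
The half-planes of Lemma \ref{Lreg} and the whole plane are increasing unions of quadrants. So the lemma applies in both variables, and \eqref{strip} holds for $\Delta=\nu-\mu$. Fix $s$, and put
\[
Q_t=(-\infty,t]\times(-\infty,s],\qquad G(t)=\int_{Q_t}(t-x)\,d\Delta .
\]
Since the first marginal has no atoms, $G$ is continuously differentiable and $G'(t)=\Delta(Q_t)$. By \eqref{strip} we also have $G(t)=\int_{(t,\infty)\times(-\infty,s]}(x-t)\,d\Delta$, so $G(t)\to0$ as $t\to\pm\infty$.

If $G$ is not identically zero, then there is $t$ with $G(t)\ne0$ and $\Delta(Q_t)=0$. The function
\[
\ell(p,q)=\int_{Q_t}(x-p)(y-q)\,d\Delta
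\]
is then affine, and its coefficient of $q$ is $G(t)$. So $\{\ell=0\}$ is a non-vertical line. Let $R$ be any quadrant at $(t,s)$. By \eqref{strip}, the integrals of bilinear functions against $\Delta$ over $R$ and over $Q_t$ agree up to sign. Thus $\Delta(R)=0$ and $\int_R(t-x)\,d\Delta\ne0$, which gives $\mu(R)=\nu(R)>0$. By Lemma \ref{Llin}, $\ell$ vanishes at the point $(E^\mu_R[x],E^\nu_R[y])$, which belongs to $R$. But the graph of a monotone function cannot meet all four quadrants at $(t,s)$. Hence $G=0$, and so $\Delta(Q_t)=0$ for all $t$ and $s$.
\end{proof}

\begin{example}[The role of the marginals]
By Theorem \ref{T3}, a bivariate normal density with nonzero correlation is the only positive smooth density on $\R^2$ with its local correlations. For singular distributions the marginals may be needed even under perfect dependence. Let $X_+$ and $X_-$ have densities on $[0,1]$ proportional to $e^x$ and $e^{-x}$. On any subinterval their conditional distributions are mirror images of each other. So $(X_+,X_+)$ and $(X_-,X_-)$ have the same conditional covariance matrix on every box, while their distributions differ.
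\end{example}

\begin{remark}
Theorems \ref{T1} and \ref{T2} concern covariance and hold for all distributions, while Theorem \ref{T3} concerns correlation and requires smooth densities. We do not know whether Theorem \ref{T1} remains true for arbitrary distributions when covariance is replaced by correlation. For independence the two formulations are equivalent. In general the normalization introduces unknown conditional variances, and the proof of Lemma \ref{Lreg} no longer applies.
\end{remark}

\end{document}
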